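# Twelve Phase-Retrieval Vectors in $\mathbb C^4$ Knot $\mathbb{CP}^3$ in Exactly Nine Ways

Claude

*Autonomous unpublished manuscript*

Status: AI-written manuscript, not refereed. The count of knot types is exact for $d=4$. For $d\ge5$ only upper and lower bounds on the count are proved.

## Abstract

After Parseval normalization, a phase-retrieving family of $4d-4$ vectors in $\mathbb C^d$ embeds $\mathbb{CP}^{d-1}$ smoothly in $\mathbb R^{4d-5}$. We ask which isotopy classes arise. Over the projective hyperplane where one measurement vanishes, the normal bundle splits off a trivial line, and the complement has an Euler number. For $d\ge4$ this integer determines the isotopy class. For $d\ge3$ its values are exactly $-W_d,-W_d+2,\dots,W_d$, where $(d-2)\mathrm{Cat}_{d-2}\le W_d\le(2d-3)\mathrm{Cat}_{d-2}^2$ and $\mathrm{Cat}_k$ is the $k$th Catalan number. We evaluate its absolute value in closed form for Fourier measurements with one additional nondegenerate mask. Finally we prove $W_4=8$. Thus twelve vectors in $\mathbb C^4$ realize exactly nine of the infinitely many isotopy classes of embeddings $\mathbb{CP}^3\hookrightarrow\mathbb R^{11}$, with mirror images counted separately.

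## 1 Introduction

A family $A=(a_j)_{j=1}^m\subset\mathbb C^d$ is *phase retrieving* if the intensities $|a_j^*x|^2$ determine every $x\in\mathbb C^d$ up to a unimodular factor. In that case $S=\sum_j a_ja_j^*$ is invertible. With $b_j=S^{-1/2}a_j$, the formula

$$F_A([x])=\bigl(|b_j^*x|^2/\|x\|^2\bigr)_{j=1}^m$$

defines a smooth embedding of $\mathbb{CP}^{d-1}$ in $H=\{y\in\mathbb R^m:\sum_jy_j=1\}$. Write $H_0$ for the translation space of $H$.

Heinosaari, Mazzarella, and Wolf [10] bounded $m$ from below by applying nonembedding theorems to such maps. Kim [14] and Huang and Kim [12] added an observation specific to rank-one measurements. On the divisor $D_j=\{[x]:b_j^*x=0\}$, the constant vector $\gamma_j=e_j-\frac1m(1,\dots,1)$ is normal to the embedding. The normal bundle $\nu$ therefore splits orthogonally as

$$\nu|_{D_j}=\mathbb R\gamma_j\oplus\eta_j. \tag{1.1}$$

For ten vectors in $\mathbb C^4$, they show that no Euler class is possible for $\eta_j$. Vinzant's eleven vectors [18] are therefore optimal.

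Those arguments concern whether an embedding exists. We ask which embedding a given family produces. By its *knot type* we mean the smooth isotopy class of the map $F_A$. For $d\ge3$ and $m\ge4d-3$, all embeddings of $\mathbb{CP}^{d-1}$ in $H$ are isotopic [17, Theorems 2.2.b and 2.6]. The question therefore begins at $m=4d-4$, where generic families are still phase retrieving [5]. At this value of $m$, the rank of $\eta_j$ equals the dimension of $D_j$, so its Euler class is an integer.

The methods have several precedents. Isotopy classification by Gauss maps is due to Haefliger [8], and Euler classes complementary to a normal field were used by Boéchat and Haefliger [4]. Our invariant is analogous to Viro's encomplexed writhe [19], which Agostini and Kummer [1] express as the degree of a projection of a secant variety and as a signature. Okonek and Teleman [15] proved wall-crossing and no-gap theorems for arbitrary linear projections of smooth manifolds. Here the variety is singular and the projections must consist of rank-one measurements. Bounding a degree through the Euler–Jacobi formula follows Petrovskii, Oleinik, and Khovanskii [13]. We know of no earlier study of the knot types of phase retrieval.

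Throughout, $d\ge3$, $n=d-1$, and $m=4n$. Let

$$Z=\{([x],[x'])\in\mathbb{CP}^n\times\mathbb{CP}^n:x\perp x'\}.$$

This is the complex manifold of flags $\mathbb Cx\subset\mathbb Cx+\mathbb Cx'$, and its real dimension is $m-2$. For an embedding $F:\mathbb{CP}^n\to H$, let $w(F)$ be the degree of

$$\Gamma_F:Z\longrightarrow S(H_0)\cong S^{m-2},\qquad \Gamma_F(p,p')=\frac{F(p)-F(p')}{\|F(p)-F(p')\|}.$$

Put $w(A)=w(F_A)$ and $\mathrm{Cat}_k=\frac1{k+1}\binom{2k}k$.

**Theorem 1.1.** *Consider phase-retrieving families of $4d-4$ vectors in $\mathbb C^d$, $d\ge3$.*

1. *If $a_j\ne0$, the Euler number of $\eta_j$ equals $w(A)$, up to a sign depending only on $d$.*
2. *If $d\ge4$, two families have the same knot type if and only if they have the same value of $w$.*
3. *The values of $w$ are exactly $-W_d,-W_d+2,\dots,W_d$ for an integer $W_d$ satisfying*
$$(d-2)\,\mathrm{Cat}_{d-2}\le W_d\le(2d-3)\,\mathrm{Cat}_{d-2}^2.$$
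*The integer $W_d$ is odd if and only if $d-1$ is a power of two.*

For $d\ge4$ there are thus exactly $W_d+1$ knot types, a number exponential in $d$.

**Theorem 1.2.** *We have $W_3=1$ and $W_4=8$. Phase-retrieving families of twelve vectors in $\mathbb C^4$ therefore have exactly nine knot types. No twelve-outcome POVM that distinguishes pure states in $\mathbb C^4$ produces any other type.*

Call $c=(c_0,\dots,c_n)\in\mathbb C^d$ a *nondegenerate mask* if, for each $0\le k<n$, the numbers $c_p\overline{c_{p+k}}$, $0\le p\le n-k$, are distinct. Let $A_c$ be a family that measures $|\sum_px_pe^{ip\theta}|^2$ at $2n+1$ distinct angles and $|\sum_pc_px_pe^{ip\theta}|^2$ at $2n-1$ distinct angles.

**Theorem 1.3.** *For a nondegenerate mask $c$, the family $A_c$ is phase retrieving, and*

$$|w(A_c)|=\frac1n\Biggl|\sum_{|c_p|>|c_q|}(-1)^{p+q}(p-q)\binom np\binom nq\Biggr|.$$

*This equals $\mathrm{Cat}_{d-2}$ if $|c_0|<|c_1|<\dots<|c_n|$. It equals $(d-2)\mathrm{Cat}_{d-2}$ if $|c_0|<|c_2|<\dots<|c_1|<|c_3|<\cdots$, with all even indices first.*

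The mask $c_p=p$ gives Philipp's $4d-4$ measurements of a polynomial and its derivative [16]. Their invariant is therefore $\pm\mathrm{Cat}_{d-2}$.

**Corollary 1.4.** *If $w(A)\ne0$, deleting any one vector from $A$ destroys phase retrieval. For almost every phase-retrieving $A$, each deletion leaves at least $|w(A)|$ pairwise nonproportional rank-two Hermitian matrices on which all remaining measurements vanish.*

## 2 The Hermitian kernel criterion and a degree

Let $\Sigma\subset\mathrm{Herm}(d)$ consist of the matrices of rank at most two. Let $X\subset\Sigma$ consist of those with one positive and one negative eigenvalue, and let $Y$ consist of those of rank at most one. Call a real-linear map $L:\mathrm{Herm}(d)\to\mathbb R^m$ *admissible* if $\Sigma\cap\ker L=\{0\}$. By [3, Lemma 9], the family $A$ is phase retrieving exactly when

$$L_A(Q)=(a_j^*Qa_j)_{j=1}^m$$

is admissible.

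Using unit representatives, the spectral theorem gives a diffeomorphism

$$(0,\infty)^2\times Z\longrightarrow X,\qquad(\lambda,\mu,[x],[x'])\longmapsto\lambda xx^*-\mu x'x'^*. \tag{2.1}$$

Thus $X$ is connected and orientable, of dimension $m$. Fix an orientation.

The involution $\sigma$ exchanging $[x]$ and $[x']$ is the fiberwise antipodal map of the sphere bundle $Z\to\mathrm{Gr}(2,\mathbb C^d)$. It reverses the orientation of $Z$. The map $Q\mapsto-Q$ also exchanges $\lambda$ and $\mu$, so it preserves the orientation of $X$. Since $m$ is even, $T_{tQ}X=T_QX$ as oriented vector spaces for every real $t\ne0$.

An admissible $L$ is proper on $\overline X=X\cup Y$. The closed semialgebraic set $L(Y)$ has dimension at most $2d-1\le m-2$, so its complement is connected. Define $\deg L$ to be the degree of $L|_X$ over this complement.

Homotopy invariance shows that $\deg L$ is locally constant in $L$. It is unchanged by a substitution $Q\mapsto gQg^*$, because $GL_d(\mathbb C)$ is connected. For $G\in GL_m(\mathbb R)$ we have $\deg(GL)=\operatorname{sgn}(\det G)\deg L$.

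Now let $L$ be any linear map, let $0\ne y\in\mathbb R^m$, and let $\pi:\mathbb R^m\to\mathbb R^m/\mathbb Ry$ be the quotient. Call $(L,y)$ *transverse* if every nonzero $Q\in\Sigma$ with $\pi L(Q)=0$ belongs to $X$ and satisfies $\pi L(T_QX)=\mathbb R^m/\mathbb Ry$.

**Lemma 2.1** (Counting formula)**.** *Suppose $(L,y)$ is transverse. The solutions of $\pi L(Q)=0$ in $\Sigma$ form finitely many lines $\mathbb RQ_i$. Write $L(Q_i)=\kappa_iy$. Then $L$ is admissible if and only if all $\kappa_i$ are nonzero, and in that case*

$$\deg L=\sum_i\varepsilon_i\operatorname{sgn}\kappa_i.$$

*The signs $\varepsilon_i=\pm1$ depend only on $y$, $\pi L$, and $Q_i$. Under a small perturbation of $L$, the $Q_i$ can be chosen to move smoothly, the $\varepsilon_i$ stay fixed, and no new lines appear.*

*Proof.* The solutions of unit norm form a compact subset of $X$, and transversality makes them isolated. This proves finiteness. Compactness and the implicit function theorem give the assertion about perturbations. The admissibility criterion is immediate.

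Extend $Q_i$ to a positive basis $Q_i,P_2,\dots,P_m$ of $T_{Q_i}X$, and put

$$\varepsilon_i=\operatorname{sgn}\det(y,LP_2,\dots,LP_m).$$

The preimages of $y$ in $\Sigma$ are the matrices $Q_i/\kappa_i\in X$, so $y\notin L(Y)$. The oriented tangent space at $Q_i/\kappa_i$ is $T_{Q_i}X$. The determinant of $L$ on this space has sign $\varepsilon_i\operatorname{sgn}\kappa_i$. $\square$

## 3 Parseval normalization and the knot type

Suppose that $L$ is admissible and normalized by

$$\sum_jL(Q)_j=\operatorname{tr}Q. \tag{3.1}$$

This holds for the Parseval family $(b_j)$. It also holds for the measurement map of any POVM that distinguishes pure states.

For unit $x$, put $F([x])=L(xx^*)$. Admissibility makes $F$ injective. It also makes $F$ an immersion, because $dF_{[x]}(v)=L(xv^*+vx^*)$ for $v\perp x$.

**Lemma 3.1.** *For one choice of orientation of $X$, every admissible $L$ satisfying (3.1) has $w(F)=\deg L$. In particular, $w(A)=\deg L_A$.*

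*Proof.* Let $y\in S(H_0)$ be a regular value of $\Gamma_F$. Nonzero elements of $Y$ have nonzero trace, so $y\notin L(Y)$. In the coordinates (2.1), the map $L$ is

$$\lambda\bigl(F([x])-F([x'])\bigr)+(\lambda-\mu)F([x']).$$

Its coordinate sum is $\lambda-\mu$. The preimages of $y$ therefore have $\lambda=\mu$ and correspond bijectively to $\Gamma_F^{-1}(y)$.

Use $\lambda-\mu$, $\lambda$, and $Z$ as source coordinates. At these preimages the Jacobian is block triangular, with two positive scalar blocks and a positive multiple of $d\Gamma_F$. The local degrees agree up to a universal sign, which we absorb into the orientation of $X$.

Finally, Parseval normalization replaces $L_A(Q)$ by $L_A(S^{-1/2}QS^{-1/2})$, which has the same degree. $\square$

We use Haefliger's theorem [8], also stated in [17, Theorem 5.4]. Let $N$ be a closed smooth $k$-manifold, and suppose $2q\ge3k+4$. Then the normalized difference map gives a bijection from isotopy classes of smooth embeddings $N\to\mathbb R^q$ to equivariant homotopy classes of maps $(N\times N)\setminus\Delta\to S^{q-1}$. The involutions are exchange of factors and the antipodal map.

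**Lemma 3.2.** *For $d\ge4$, the integer $w$ is a complete isotopy invariant of smooth embeddings $\mathbb{CP}^n\to H$. There are infinitely many isotopy classes.*

*Proof.* With $k=2n$ and $q=4n-1$, Haefliger's inequality is $n\ge3$.

Two distinct points of $\mathbb{CP}^n$ lie on a unique projective line, which is a round two-sphere. Move them apart symmetrically along a great circle until they are antipodal. This is an equivariant deformation retraction of the deleted product onto $Z$.

Equivariant maps $Z\to S^{m-2}$ are sections of an $S^{m-2}$-bundle over the closed $(m-2)$-manifold $Z/\sigma$. By obstruction theory, their homotopy classes are parametrized by difference classes in $H^{m-2}(Z/\sigma;\widetilde{\mathbb Z})$, with coefficients twisted by the antipodal map.

Both $\sigma$ and the antipodal map of $S^{m-2}$ reverse orientation. Hence $\widetilde{\mathbb Z}$ is the orientation system of $Z/\sigma$, and the group is infinite cyclic. Pullback to $H^{m-2}(Z;\mathbb Z)$ is multiplication by two, and it sends a difference class to the difference of the two degrees. The degree therefore separates all classes. $\square$

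Lemma 3.2 proves part 2 of Theorem 1.1.

## 4 The normal bundle on a coordinate divisor

Orient $\nu$ using the complex orientation of $\mathbb{CP}^n$ and the orientation of $H_0$. Orient $\eta_j$ by (1.1). Its rank is $2n-2=\dim D_j$.

*Proof of Theorem 1.1, part 1.* Let $L$ be the map of the Parseval family, and put $b=b_j$. For $[x]\in D_j$ define

$$E_x=\{xv^*+vx^*:v\in\mathbb C^d\}.$$

These spaces form a bundle $E\to D_j$ of rank $2n+1$, oriented by the identification $E_x\cong\mathbb Rxx^*\oplus x^\perp$. The map $L$ is injective on $E_x$, with image

$$L(E_x)=\mathbb RF_A([x])\oplus dF_A(T_{[x]}\mathbb{CP}^n).$$

Since $b^*x=0$, this image lies in $e_j^\perp$. This also verifies that $\gamma_j$ is normal. The fiber of $\eta_j$ is a complement of $L(E_x)$ in $e_j^\perp$, so

$$\eta_j\cong e_j^\perp/L(E).$$

Orient $e_j^\perp$ as the boundary of $\{y_j\le0\}$. The two orientations of $\eta_j$ then differ by a sign depending only on $d$.

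Define $\Psi:E\to e_j^\perp$ by $\Psi([x],Q)=L(Q)$. A vector $y\in e_j^\perp$ gives a section of $\eta_j$, whose zeros correspond to $\Psi^{-1}(y)$. At a zero, the derivative of the section is minus the derivative of $\Psi$ along the base, taken modulo $L(E_x)$. For a regular value $y$, the Euler number is therefore the signed count of $\Psi^{-1}(y)$, up to a universal sign.

We compare this count with $\deg L$. Put

$$E^\circ=\{([x],Q)\in E:Qb\ne0\},\qquad X_b=\{Q\in X:b^*Qb=0,\ Qb\ne0\}.$$

The function $Q\mapsto b^*Qb$ is a submersion on $X$ wherever $Qb\neq0$. Thus $X_b$ is a hypersurface, which we orient as a boundary of $\{b^*Qb\le0\}$.

For $Q=xv^*+vx^*\in E_x$ we have $Qb=(v^*b)x$. So $E^\circ$ is the complement of a subbundle of real corank two, and it is connected. If $Qb\ne0$, then $x$ and $v$ are independent, so $Q\in X_b$.

Conversely, let $Q\in X_b$ and put $x=Qb$. Then $[x]\in D_j$ and $x^\perp=\mathbb Cb+\ker Q$. The Hermitian form $Q$ vanishes on this hyperplane, which means that $Q\in E_x$. Hence $E^\circ\to X_b$ is a diffeomorphism. Its orientation sign is constant by connectedness. It is independent of $b$, because the construction is equivariant under unitary maps and positive scalings.

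Choose a regular value $y$ of $\Psi$ outside $L(Y)$ and outside $L(\{Q\in\Sigma:Qb=0\})$. These sets have dimensions at most $2n+1$ and $4n-4$, both less than $\dim e_j^\perp=4n-1$. Every preimage of $y$ in $X$ now lies in $X_b$. The $j$th coordinate of $L$ is the defining function $b^*Qb$, so the local degrees of $L|_X$ and $L|_{X_b}$ agree at these points. Lemma 3.1 completes the proof. $\square$

## 5 The values of the invariant

**Lemma 5.1** (No gaps)**.** *All values of $w$ have the same parity. Every integer of that parity between two values is also a value.*

*Proof.* Fix a position $j$, and let $B$ be the tuple of the other $m-1$ vectors. Transversality of $(L_A,e_j)$ depends only on $B$. We first show that it holds for almost every $B$.

Almost every $B$ spans $\mathbb C^d$, which excludes nonzero semidefinite solutions. For fixed $Q\in X$, the condition $a^*Qa=0$ has real codimension one, whereas $Qa=0$ has real codimension four. The lines $\mathbb RQ$ form a family of dimension $m-1$, which is less than $(m-2)+4$. Hence, for almost every $B$, no solution $Q$ annihilates a vector of $B$. Where no vector is annihilated, the map $(B,Q)\mapsto(a_k^*Qa_k)_{k\ne j}$ is a submersion. Parametric transversality proves the claim.

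Fix such a $B$ and let $a=a_j$ vary. By Lemma 2.1,

$$w(A)=\sum_i\varepsilon_i\operatorname{sgn}(a^*Q_ia), \tag{5.1}$$

where $Q_i$ and $\varepsilon_i$ do not depend on $a$. The real quadratic forms $a^*Q_ia$ have rank four, so they are irreducible. They are pairwise nonproportional, so any two vanish together in codimension at least two. Two phase-retrieving choices of $a$ can therefore be joined by a path that meets these quadrics one at a time, finitely often. At each meeting, (5.1) changes by $0$ or $\pm2$.

Now take two phase-retrieving families $A$ and $A'$. Perturb them, without changing their invariants, so that each intermediate family

$$(a'_1,\dots,a'_j,a_{j+1},\dots,a_m)$$

is phase retrieving and each tuple shared by consecutive families is transverse. These conditions hold almost everywhere by the preceding paragraphs. Changing one vector at a time proves the lemma. $\square$

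*Proof of Theorem 1.3.* Index matrix entries by $0,\dots,n$, and put

$$s_k(Q)=\sum_pQ_{p,p+k},\qquad t_k(Q)=\sum_pc_p\overline{c_{p+k}}\,Q_{p,p+k}.$$

Define

$$L=(s_0,t_0,s_1,t_1,\dots,s_{n-1},t_{n-1},s_n):\mathrm{Herm}(d)\longrightarrow\mathbb R^2\oplus\mathbb C^{2n-1}.$$

Nondegeneracy makes $L$ surjective.

The first $2n+1$ samples vanish exactly when all $s_k$ vanish. In that case $t_n$ vanishes too, so the second trigonometric polynomial has degree at most $n-1$. Its $2n-1$ samples vanish exactly when all $t_k$ vanish. Thus $L_{A_c}=GL$ for an invertible $G$.

Admissibility follows from the outermost-diagonal argument of [6]. Let $0\ne Q\in\ker L$, and let $k\ge0$ index its outermost nonzero diagonal. Then $k<n$. By nondegeneracy, the equations $s_k=t_k=0$ force at least three nonzero entries on this diagonal. Their rows and columns form an invertible triangular submatrix, so $\operatorname{rank}Q\ge3$.

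Since $s_0$ is the trace, Lemma 3.1 identifies $|w(A_c)|$ with $|\deg\Gamma|$, where

$$\Gamma:Z\longrightarrow S(\mathbb R\oplus\mathbb C^{2n-1})$$

is obtained by normalizing the remaining coordinates of $L(xx^*-x'x'^*)$.

This map is equivariant for the circle action $e_p\mapsto e^{ip\theta}e_p$. Up to sign, the weights on $\mathbb C^{2n-1}$ are $1,1,2,2,\dots,n-1,n-1,n$, with product $n!(n-1)!$. The fixed points in $Z$ are the pairs $([e_p],[e_q])$ with $p\ne q$. The product of the tangent weights at such a point is

$$\prod_{k\ne p}(k-p)\prod_{k\ne p,q}(k-q)=\frac{(-1)^{p+q}\,p!(n-p)!\,q!(n-q)!}{p-q}.$$

This point maps to the north pole when $|c_p|>|c_q|$, and to the south pole otherwise.

The equivariant Thom class of the north pole has integral one. It restricts to the product of the weights at the north pole and to zero at the south pole. By the localization formula [2], the integral of its pullback is the sum of its restrictions to the fixed points, each divided by the product of the tangent weights. Therefore

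$$\deg\Gamma=\pm\,n!(n-1)!\sum_{|c_p|>|c_q|}\frac{(-1)^{p+q}(p-q)}{p!(n-p)!\,q!(n-q)!},$$

which is the stated formula.

To evaluate the two special cases, use

$$\sum_q\binom nq\binom n{q+k}=\binom{2n}{n+k},\qquad \frac kn\binom{2n}{n+k}=\binom{2n-2}{n+k-2}-\binom{2n-2}{n+k}.$$

The second expression telescopes. Its sum over even $k>0$ is $\binom{2n-2}n$, and its sum over odd $k>0$ is $\binom{2n-2}{n-1}$. For increasing moduli, the absolute value of the invariant is therefore

$$\binom{2n-2}{n-1}-\binom{2n-2}n=\mathrm{Cat}_{n-1}.$$

In the second ordering, the terms with $p$ odd and $q$ even sum to zero. Indeed, for $n\ge2$, each of the sequences $\binom np$ and $p\binom np$ has equal sums over even and odd $p$. The remaining terms give $\binom{2n-2}n=(n-1)\mathrm{Cat}_{n-1}$. $\square$

*Proof of Theorem 1.1, part 3.* The complex variety of $d\times d$ matrices of rank at most two has dimension $m$ and degree

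$$\prod_{i=0}^{d-3}\frac{\binom{d+i}2}{\binom{2+i}2}=(2d-3)\,\mathrm{Cat}_{d-2}^2 \tag{5.2}$$

by [9, Example 19.10]. The points of a regular fiber of $L_A|_X$ are isolated points of a linear section of this variety. Hence (5.2) bounds $|w|$, and we may define $W_d=\max|w|$.

Exchanging two measurement vectors changes the sign of $w$. Lemma 5.1 now gives the asserted set of values. Nondegenerate masks are dense, so both orderings in Theorem 1.3 occur. The second gives the lower bound. The first gives $W_d\equiv\mathrm{Cat}_{d-2}\pmod2$, and $\mathrm{Cat}_k$ is odd exactly when $k+1$ is a power of two. $\square$

*Proof of Corollary 1.4.* If $\deg L_A\ne0$, then $L_A(X\cup Y)=\mathbb R^m$. A preimage of $e_j$ is a nonzero matrix of rank at most two on which all other measurements vanish. For almost every $A$, formula (5.1) holds for every $j$, and it must have at least $|w(A)|$ terms. $\square$

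## 6 Application to twelve measurements in dimension four

We first prove the upper bounds in Theorem 1.2. For $d=4$ the complex degree (5.2) is twenty. The reduction to eight comes from the six Plücker coordinates of the range of a rank-two matrix.

**Lemma 6.1** (Signature bound)**.** *Let $L$ be admissible. Suppose that $\sum_jL(Q)_j=\operatorname{tr}(SQ)$ for a positive definite $S$. Then $|\deg L|\le1$ if $d=3$, and $|\deg L|\le8$ if $d=4$.*

*Proof.* Extend $L$ complex-linearly to all $d\times d$ matrices. Let $\Sigma_{\mathbb C}$ be the variety of matrices of rank at most two, and let $X_{\mathbb C}$ be its rank-two locus. The hypotheses and the degree are stable under small real perturbations. We may therefore assume that the complex kernel meets $\Sigma_{\mathbb C}$ only at zero. Then $L:\Sigma_{\mathbb C}\to\mathbb C^m$ is finite, with degree (5.2).

*A volume form.* The group $GL_d\times GL_d$ acts transitively on $X_{\mathbb C}$ by $Q\mapsto gQh^{-1}$. The stabilizer of $\operatorname{diag}(I_2,0)$ consists of the pairs

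$$g=\begin{pmatrix}g_1&*\\0&g_2\end{pmatrix},\qquad h=\begin{pmatrix}g_1&0\\ *&h_2\end{pmatrix}.$$

The tangent space consists of the matrices with zero lower right block. The stabilizer acts on it with determinant

$$(\det g_2/\det h_2)^2=(\det g/\det h)^2.$$

Consequently $X_{\mathbb C}$ has a nowhere-zero holomorphic $m$-form $\Theta$ that transforms by this character. In particular, $\Theta$ is homogeneous of degree $2d$.

The congruences $Q\mapsto gQg^*$ act transitively on $X$ and multiply $\Theta$ by $|\det g|^4>0$. After multiplication by a constant, $\Theta$ therefore restricts to a positive volume form on $X$. Define $J$ by

$$L^*(dy_1\wedge\dots\wedge dy_m)=J\,\Theta.$$

Then $J$ is homogeneous of degree $m-2d=2d-4$. On $X$ it is real, and its sign is the local degree of $L$. The identity theorem gives $J(Q^*)=\overline{J(Q)}$.

*A vanishing sum.* For a homogeneous polynomial $f$ and generic $y$, put

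$$T_f(y)=\sum_{Q\in\Sigma_{\mathbb C},\ L(Q)=y}\frac{f(Q)}{J(Q)}.$$

The form $T_f\,dy_1\wedge\dots\wedge dy_m$ is the trace of $f\Theta$. The trace of a holomorphic form under a finite map of complex manifolds is holomorphic [7]. Thus $T_f$ is holomorphic away from the image of the matrices of rank at most one. That image has codimension at least two, so $T_f$ extends to $\mathbb C^m$. It is homogeneous of degree $\deg f-(2d-4)$. Hence

$$T_f=0\qquad\text{when }\deg f<2d-4. \tag{6.1}$$

*A Hermitian form.* Semidefinite matrices satisfy $\|L(Q)\|\le C|\sum_jL(Q)_j|$ for some constant $C$. So a nonempty open set of real $y$ has no semidefinite preimage. Choose $y$ generically in this set. Its fiber $\Phi\subset\Sigma_{\mathbb C}$ is reduced, lies in $X_{\mathbb C}$, and is stable under $Q\mapsto Q^*$. The Hermitian points of $\Phi$ lie in $X$. We may also assume that $y$ is the image of an invertible matrix.

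If $d=3$, then $\Phi$ has three points. Equation (6.1) with $f=1$ shows that they cannot all be Hermitian with the same sign of $J$. Thus $|\deg L|\le1$.

Let $d=4$, so that $\Phi$ has twenty points. For $Q\in\Phi$, choose a vector $\omega_Q$ spanning the range of the rank-one operator $\Lambda^2Q$ on $\Lambda^2\mathbb C^4$. Then

$$\Lambda^2Q=\rho_Q\,\omega_Q\omega_{Q^*}^*,\qquad \rho_{Q^*}=\overline{\rho_Q}\ne0,$$

and $\rho_Q<0$ when $Q\in X$. On $\mathbb C^\Phi$ define the nondegenerate Hermitian form

$$\langle f,f'\rangle=-\sum_{Q\in\Phi}\frac{\rho_Q}{J(Q)}\,f(Q)\,\overline{f'(Q^*)}.$$

Each pair $Q\ne Q^*$ contributes a hyperbolic plane. Each Hermitian point contributes the sign of $J(Q)$. The signature is therefore $\deg L$.

For $\alpha\in\Lambda^2\mathbb C^4$, put $f_\alpha(Q)=\alpha^*\omega_Q$. The entries of $\Lambda^2Q$ are quadratic, so (6.1) gives

$$\langle f_\alpha,f_\beta\rangle=-\sum_{Q\in\Phi}\frac{\alpha^*(\Lambda^2Q)\beta}{J(Q)}=0.$$

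The functions $f_\alpha$ thus form a totally isotropic subspace.

We claim that this subspace has dimension six. Let $U=L^{-1}(\mathbb Cy)$, a complex five-dimensional space. The $3\times3$ minors define a Cohen–Macaulay ring [11], and the eleven linear equations of $U$ cut it down to dimension one. The quotient is therefore Cohen–Macaulay. It is generically reduced because $\Phi$ is reduced, so it is reduced. Hence the ideal in $\mathbb C[U]$ of the twenty lines spanned by $\Phi$ is generated by cubics. In particular, no nonzero quadratic form on $U$ vanishes on $\Phi$.

If $f_\alpha=0$, the entries of $\alpha^*\Lambda^2Q$ vanish on $\Phi$, and hence on $U$. Since $U$ contains an invertible matrix, $\alpha=0$. This proves the claim.

A nondegenerate Hermitian form of dimension twenty with a six-dimensional totally isotropic subspace has signature at most $20-12=8$ in absolute value. $\square$

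To attain the bound, we perturb the classical ten-nodal determinantal quartic associated with Sylvester's pentahedron. Identify $\mathbb C^4$ with

$$V=\{z\in\mathbb C^5:z_1+\dots+z_5=0\},$$

and write $V_{\mathbb R}$ for its real points. Let $v_i$ be the orthogonal projection of $e_i$ onto $V$. Up to scale, the only linear relation among the $v_i$ is $\sum_i v_i=0$. Put

$$K_0=\Bigl\{Q_\lambda=\sum_i\lambda_iv_iv_i^*:\lambda\in\mathbb R^5,\ \sum_i\lambda_i=0\Bigr\}.$$

For $z\in V$ we have $z^*Q_\lambda z=\sum_i\lambda_i|z_i|^2$, and

$$Q_\lambda z=0\quad\Longleftrightarrow\quad\lambda_1z_1=\dots=\lambda_5z_5. \tag{6.2}$$

If $\lambda$ has no zero entry, the kernel has dimension at most one. If $\lambda$ has $k\ge1$ zero entries, the kernel has dimension $k-1$. Hence $\dim K_0=4$, and $K_0\cap\Sigma$ consists of the ten lines spanned by

$$Q_{ij}=v_iv_i^*-v_jv_j^*\in X.$$

Call a permutation of $(1,\zeta,\zeta^2,\zeta^3,\zeta^4)$, with $\zeta=e^{2\pi i/5}$, a *pentagon vector*.

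**Lemma 6.2.** *There is a family $A_0$ of twelve pentagon vectors with $\ker L_{A_0}=K_0$.*

*Proof.* The representation of the symmetric group $S_5$ on

$$\mathrm{Herm}(V)=\operatorname{Sym}^2V_{\mathbb R}\oplus i\Lambda^2V_{\mathbb R}$$

is the sum of the four distinct irreducibles $[5]$, $[4,1]$, $[3,2]$, and $[3,1,1]$. The first is $\mathbb RI$, the second is $K_0$, and the last is $i\Lambda^2V_{\mathbb R}$.

For a pentagon vector $z$, the matrix $zz^*$ is orthogonal to $K_0$. Its trace and imaginary part are nonzero. Its real part has rank two, so is not a multiple of $I$. Thus $zz^*$ has a nonzero component in each of the three summands of $K_0^\perp$. Its orbit spans this twelve-dimensional space, and we choose a basis from the orbit. $\square$

**Lemma 6.3.** *Every even integer from $-8$ to $8$ equals $w(A)$ for phase-retrieving families $A$ arbitrarily close to $A_0$.*

*Proof.* Put $L_0=L_{A_0}$. This map is surjective. Since $I\in K_0^\perp$, the family $A_0$ spans $V$, so $L_0$ satisfies the positivity hypothesis of Lemma 6.1.

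*The ten walls.* The kernel of $Q_{ij}$ is the plane $N_{ij}=\{z\in V:z_i=z_j=0\}$. The tangent space $T_{Q_{ij}}X$ consists of the Hermitian forms vanishing on $N_{ij}$. Restricting $K_0$ to $N_{ij}$ gives the span of the three remaining forms $|z_k|^2$, which is the space of all real symmetric forms on that plane. Therefore

$$K_0+T_{Q_{ij}}X=\ker\varphi_{ij},\qquad \varphi_{ij}(P)=(\operatorname{Im}P)\wedge v_i\wedge v_j\in\Lambda^4V_{\mathbb R}\cong\mathbb R.$$

Here $\operatorname{Im}P$ is regarded as a bivector. Write $\varphi_{ij}=\psi_{ij}\circ L_0$. Then $L_0(T_{Q_{ij}}X)=\ker\psi_{ij}$.

Choose a regular value $y$ of $L_0|_X$ that has no semidefinite preimage and satisfies $\psi_{ij}(y)\ne0$ for all $i<j$. Then $(L_0,y)$ is transverse. Among the lines in Lemma 2.1, exactly the ten lines $\mathbb RQ_{ij}$ have $\kappa=0$.

For a real-linear endomorphism $R$ of $\mathrm{Herm}(V)$, put $L_t=L_0\circ(\mathrm{id}+tR)$. The ten solutions continue as $Q_{ij}(t)\in X$, with

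$$L_t(Q_{ij}(t))=\kappa_{ij}(t)y.$$

Differentiating at zero and applying $\psi_{ij}$ gives

$$\kappa_{ij}'(0)\,\psi_{ij}(y)=\varphi_{ij}(RQ_{ij})=:r_{ij}.$$

If all $r_{ij}$ are nonzero, Lemma 2.1 shows that, for small $t>0$, the map $L_t$ is admissible and

$$\deg L_t=w_0+\sum_{i<j}\epsilon_{ij}\operatorname{sgn}r_{ij}. \tag{6.3}$$

The integer $w_0$ and the signs $\epsilon_{ij}$ do not depend on $R$.

*The available signs.* A linear relation $\sum_{i<j}\tau_{ij}r_{ij}=0$ holds for all $R$ exactly when

$$\sum_{i<j}\tau_{ij}(e_i-e_j)\otimes(v_i\wedge v_j)=0.$$

Set $\tau_{ji}=\tau_{ij}$. The coefficient of $e_i$ is $v_i\wedge\sum_{j\ne i}\tau_{ij}v_j$, which vanishes exactly when $\tau_{ij}$ is independent of $j\ne i$. By symmetry, all the $\tau_{ij}$ must then be equal.

Thus $(r_{ij})$ ranges over the entire hyperplane $\sum r_{ij}=0$ in $\mathbb R^{10}$. Every nonconstant sign pattern occurs.

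If the pattern $(\epsilon_{ij})$ were nonconstant, it and its negative would give two degrees in (6.3) differing by twenty. This contradicts Lemma 6.1. The pattern is therefore constant, and (6.3) takes the values $w_0-8,w_0-6,\dots,w_0+8$. Lemma 6.1 then forces $w_0=0$.

*Return to rank one.* The coordinates of a pentagon vector $z$ are nonzero and are not real multiples of one another. By (6.2), $Qz\ne0$ for every nonzero $Q\in K_0$. Consequently, for a basis $P_1,\dots,P_4$ of $K_0$, the map

$$z\longmapsto(z^*P_kz)_{k=1}^4$$

is a submersion at each vector of $A_0$.

The four-dimensional spaces $K_t=\ker L_t$ converge to $K_0$. The implicit function theorem gives families $A_t\to A_0$ whose vectors $a$ satisfy $a^*Qa=0$ for all $Q\in K_t$. Hence $L_{A_t}=G_tL_t$, with $G_t\to I$. For small $t>0$, the family $A_t$ is phase retrieving and $w(A_t)=\deg L_t$. $\square$

*Proof of Theorem 1.2.* Lemma 6.1 gives $W_3\le1$ and $W_4\le8$. Theorem 1.3 gives $W_3\ge1$, and Lemma 6.3 gives $W_4\ge8$. By Theorem 1.1, there are exactly nine knot types for $d=4$.

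For a twelve-outcome POVM that distinguishes pure states, Lemmas 3.1 and 6.1 give $|w|\le8$. The proof of Lemma 3.2 shows that the invariants of any two embeddings differ by an even integer, so $w$ is even. By Lemma 3.2, the embedding has one of the same nine types. $\square$

We have not determined $W_d$ for $d\ge5$. Theorem 1.1 places it between $4^{d-o(d)}$ and $16^d$, and its exponential growth rate remains open.

## Research-process disclosure

An AI system developed and wrote this paper. No machine computation is used in the proofs, and no human specialist has reviewed them. The splitting (1.1) comes from [12, 14], but the ten-vector theorem of those papers is not used.

## References

[1] D. Agostini and M. Kummer. Ulrich sheaves, the arithmetic writhe and algebraic isotopies of space curves, 2023. arXiv:2307.07543.

[2] M. F. Atiyah and R. Bott. The moment map and equivariant cohomology. *Topology*, 23:1–28, 1984.

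[3] A. S. Bandeira, J. Cahill, D. G. Mixon, and A. A. Nelson. Saving phase: Injectivity and stability for phase retrieval. *Applied and Computational Harmonic Analysis*, 37:106–125, 2014.

[4] J. Boéchat and A. Haefliger. Plongements différentiables des variétés orientées de dimension 4 dans $\mathbb R^7$. In *Essays on Topology and Related Topics*, pages 156–166. Springer, 1970.

[5] A. Conca, D. Edidin, M. Hering, and C. Vinzant. An algebraic characterization of injectivity in phase retrieval. *Applied and Computational Harmonic Analysis*, 38:346–356, 2015.

[6] T. Cubitt, A. Montanaro, and A. Winter. On the dimension of subspaces with bounded Schmidt rank. *Journal of Mathematical Physics*, 49:022107, 2008.

[7] P. A. Griffiths. Variations on a theorem of Abel. *Inventiones Mathematicae*, 35:321–390, 1976.

[8] A. Haefliger. Plongements différentiables dans le domaine stable. *Commentarii Mathematici Helvetici*, 37:155–176, 1962/63.

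[9] J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.

[10] T. Heinosaari, L. Mazzarella, and M. M. Wolf. Quantum tomography under prior information. *Communications in Mathematical Physics*, 318:355–374, 2013.

[11] M. Hochster and J. A. Eagon. Cohen–Macaulay rings, invariant theory, and the generic perfection of determinantal loci. *American Journal of Mathematics*, 93:1020–1058, 1971.

[12] M. Huang and J. Kim. Phase retrieval in $\mathbb C^4$ requires exactly eleven measurements, 2026. arXiv:2607.27719.

[13] A. G. Khovanskii. Index of a polynomial vector field. *Functional Analysis and Its Applications*, 13:38–45, 1979.

[14] J. Kim (curator). An unverified AI-generated proof candidate for ten-vector phase retrieval in $\mathbb C^4$. Draft v0.2.0-rc1, July 2026.

[15] C. Okonek and A. Teleman. A wall crossing formula for degrees of real central projections, 2012. arXiv:1206.4271.

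[16] F. Philipp. Phase retrieval from $4N-4$ measurements, 2014. arXiv:1403.4769.

[17] A. Skopenkov. Embedding and knotting of manifolds in Euclidean spaces, 2006. arXiv:math/0604045.

[18] C. Vinzant. A small frame and a certificate of its injectivity. In *2015 International Conference on Sampling Theory and Applications*, pages 197–200. IEEE, 2015.

[19] O. Viro. Encomplexing the writhe, 2000. arXiv:math/0005162.
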